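# A Sharp Dimension Threshold for Variable Selection and Root-n Estimation with Measurement Error Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many error-prone covariates a regression can contain before root-$n$ estimation of a single coefficient becomes impossible. The setting is a Gaussian linear or partially linear model with $n$ subjects and $d<n$ covariates, where $d$ is proportional to $n$. The covariate covariance is unknown and sparsity is not assumed. Every linear combination of the covariates has reliability at least $\tau$, and the error covariance is estimated on $m$ degrees of freedom, with $m=\infty$ when it is known. The threshold is
$$d/n+(1-\tau)^2d/m=\tau^2 .$$
Strictly below it, a rescaled corrected least squares estimator is uniformly root-$n$ consistent. Strictly above it, no procedure can uniformly distinguish a zero coefficient from one of size $n^{-\alpha_0}$, for some $\alpha_0<1/2$, even if that covariate is measured exactly. When $m\ge d$ and the covariates have a factor structure, we also find the minimax exponent in closed form.

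**Key Words and Phrases:** Analytic continuation; Corrected least squares; Minimax lower bound; Reliability ratio; Replicates; Variable selection

**Short title:** Dimension Threshold for Measurement Error Data

## 1 Introduction

Error in one covariate can distort the decision to keep another. Liang and Li illustrate this with the model
$$Y=V\gamma+X^{\mathrm T}\beta+\varepsilon,\qquad W=X+U, \tag{1}$$
in which $V$ is observed exactly and $X$ is seen only through $W$. Regressing $Y$ on $(V,W)$ biases the estimate of $\gamma$, by an amount that depends on the reliability of $W$. They remove the bias by subtracting the error covariance in a penalized least squares criterion. For fixed dimension they obtain root-$n$ consistency and an oracle property, whether that covariance is known or estimated from replicates.

We ask how far these conclusions extend as the dimension $d$ grows. If $X$ were observed, least squares would estimate $\gamma$ at the root-$n$ rate for any limit of $d/n$ below one. One might hope that knowing the law of $U$ exactly would preserve this range. It does not. At reliability $1/2$, for example, the root-$n$ rate is lost once $d/n$ exceeds $1/4$, whatever estimator is used.

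Earlier work largely restricts either the dimension or the coefficients. Ma and Li (2010) let $d$ grow as a small power of $n$. Rosenbaum and Tsybakov (2010) and Loh and Wainwright (2012) estimate sparse coefficient vectors, and Belloni, Rosenbaum, and Tsybakov (2017) give minimax bounds for that problem. Li, Li, and Ma (2021) obtain inference for one coefficient under sparsity. Dang, Patil, and Rinaldo (2026) allow $d$ proportional to $n$, but their target is prediction from noisy covariates.

The closest work concerns dense regression with unknown covariance and no measurement error. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the explained variance, and Lu (2026) studies the minimax rate for a linear functional when $d>n$. We know of no earlier result that excludes root-$n$ estimation in a well-conditioned model (1) with $d<n$, or that gives the exact amount of replication needed to retain it.

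For Gaussian models with $d$ proportional to $n$ and no sparsity, we locate the threshold in terms of dimension, reliability and replication. Below it, multiplying the usual correction by a data-dependent scalar suffices. Above it, every procedure loses a power of $n$.

Section 2 gives the assumptions, the estimator and its properties. Section 3 gives the lower bound and the exact exponent for factor designs. Section 4 evaluates the formulas, and Section 5 discusses what remains open. All proofs of theorems are in the Appendix.

## 2 Variable selection below the threshold

### 2.1 Linear measurement error models

We observe $n$ independent copies of $(W,Y)$, where
$$Y=X^{\mathrm T}\beta+\varepsilon,\qquad W=X+U,\qquad X\in\mathbb R^d. \tag{2}$$
Write $\Sigma_w=\operatorname{cov}(W)$ and $\Sigma_{uu}=\operatorname{cov}(U)$. The latter may be singular, so (2) contains (1).

We also observe $m$ further independent copies of $U$, whose second moment matrix is $\widehat\Sigma_{uu}$. When $m=\infty$, set $\widehat\Sigma_{uu}=\Sigma_{uu}$. Under normality, a design with $J$ replicates per subject is exactly of this form: $W$ is the mean of the replicates, and their rescaled orthogonal contrasts give $m=n(J-1)$.

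Fix $\tau\in(0,1)$ and $M>1$. We assume the following throughout.

(a) $X$, $U$ and $\varepsilon$ are independent, normal and centered.

(b) $\Sigma_{uu}\preceq(1-\tau)\Sigma_w$. Equivalently, $\operatorname{var}(v^{\mathrm T}X)\ge\tau\operatorname{var}(v^{\mathrm T}W)$ for all $v$.

(c) $\Sigma_w\succeq M^{-1}I$ and $M^{-1}\le\operatorname{var}(\varepsilon)\le\operatorname{var}(Y)\le M$.

(d) $d/n\to\kappa_1\in(0,1)$ and $d/m\to\kappa_2\in[0,\infty)$.

Let $\mathcal P$ be the class of laws satisfying (a)–(c).

Let $\mathbf W$ and $\mathbf Y$ be the data matrix and the response vector, and put $\widehat\Sigma_w=\mathbf W^{\mathrm T}\mathbf W/n$. Let $t_1,\dots,t_d$ be the eigenvalues of $\widehat\Sigma_w^{-1}\widehat\Sigma_{uu}$. Define
$$\widehat\beta(\xi)=(\widehat\Sigma_w-\xi\widehat\Sigma_{uu})^{-1}\mathbf W^{\mathrm T}\mathbf Y/n,\qquad D(\xi)=\sum_{i=1}^d\frac{\xi t_i}{1-\xi t_i}.$$
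The naive estimator has $\xi=0$, and the usual corrected estimator has $\xi=1$. We use $\widehat\beta=\widehat\beta(\widehat\xi)$, where $\widehat\xi$ solves
$$\xi\Big\{1+\frac{D(\xi)}m\Big\}=1-\frac{d+D(\xi)}n,\qquad 0<\xi<1/\max_i t_i. \tag{3}$$
The left side minus the right side increases from a negative value to infinity. The root is therefore unique and can be found by bisection. It does not involve $\tau$ or $M$.

The adjustment is in the spirit of the degrees-of-freedom correction of Bellec and Zhang (2022). Equation (3) is a sample version of the fixed-point equations of random matrix theory (Silverstein, 1995).

### 2.2 Partially linear measurement error models

Now let $Y=\nu(Z)+X^{\mathrm T}\beta+\varepsilon$, with $Z\in[0,1]$ observed. Suppose that $(X-E(X|Z),U,\varepsilon)$ is independent of $Z$, and that (a)–(c) hold after centering given $Z$. Suppose also that $E(Y|Z)$ and each coordinate of $E(W|Z)$ have second derivatives bounded by $M$.

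Divide $[0,1]$ into $q=\lceil n^{2/3}\rceil$ equal intervals. Apply to the data $n-2q$ orthonormal contrasts that annihilate all functions of $Z$ that are linear on each interval. Given the $Z_i$, the result is a sample of size $n-2q$ from (2), plus a fixed matrix with squared Frobenius norm at most $n(d+1)M^2q^{-4}=o(1)$. By (c), the inverse covariance of $(W,Y)$ is bounded. The added matrix thus changes the law by $o(1)$ in total variation.

Our upper bounds therefore apply to this model through the transformed data. The lower bounds apply because it contains (2). We state the theorems for (2) only.

### 2.3 Sampling properties

**Theorem 1** *Suppose that (a)–(d) hold and $\kappa_1+(1-\tau)^2\kappa_2<\tau^2$. There are constants $c,C>0$, depending only on $(\kappa_1,\kappa_2,\tau,M)$, such that the following hold uniformly over $\mathcal P$.*

*(A) (**Convergence rate**) Uniformly in $j\le d$ and $x>0$,*
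$$P(\sqrt n\,|\widehat\beta_j-\beta_j|>x)\le2e^{-cx^2}+o(1).$$

*(B) (**Selection**) Let $\lambda_n=C(\log d/n)^{1/2}$. With probability tending to one, $\{j:|\widehat\beta_j|>\lambda_n\}$ excludes every $j$ with $\beta_j=0$ and includes every $j$ with $|\beta_j|>2\lambda_n$.*

## 3 Inference above the threshold

Fix a sequence $k_n$ with $k_n/\log n\to\infty$ and $k_n/n\to0$. Let $\mathcal F\subset\mathcal P$ consist of the laws with
$$\operatorname{rank}\{(1-\tau)\Sigma_w-\Sigma_{uu}\}\le k_n.$$
In these factor designs, $\operatorname{cov}(X)$ equals $\tau(1-\tau)^{-1}\Sigma_{uu}$ plus the contribution of at most $k_n$ factors. Put
$$h=(\kappa_1+\kappa_2-\kappa_1\kappa_2)^{1/2},\qquad \rho=\frac{h\tau}{\kappa_1+(1-\tau)\kappa_2},\qquad \alpha=\frac2\pi\arctan\sqrt\rho . \tag{4}$$
The identity
$$\{\kappa_1+(1-\tau)\kappa_2\}^2-h^2\tau^2=(\kappa_1+\kappa_2)\{\kappa_1+(1-\tau)^2\kappa_2-\tau^2\}$$
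shows that $\rho<1$, and hence $\alpha<1/2$, exactly above the threshold.

**Theorem 2** *Suppose that (a)–(d) hold and $\kappa_1+(1-\tau)^2\kappa_2>\tau^2$.*

*(A) (**Lower bound**) There is $\alpha_0<1/2$ such that every selection rule $\widehat S\subset\{1,\dots,d\}$ satisfies*
$$\sup_{\mathcal F:\ \beta_1=0}P(1\in\widehat S)+\sup_{\mathcal F:\ |\beta_1|\ge n^{-\alpha_0}}P(1\notin\widehat S)\ge1-o(1).$$
*This remains true if the first covariate is known to be measured without error.*

*(B) (**Exponent**) If $\kappa_2\le1$, the conclusion holds for every $\alpha_0>\alpha$.*

Tossing a coin gives a total error of one, so in the worst case the data are asymptotically useless for this decision. Thresholding an estimator at $n^{-\alpha_0}/2$ gives the following consequence.

**Corollary 1** *Under the conditions of Theorem 2, and for the same values of $\alpha_0$, every estimator $\widetilde\beta_1$ satisfies*
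$$\sup_{\mathcal F}P(|\widetilde\beta_1-\beta_1|\ge n^{-\alpha_0}/2)\ge1/2-o(1).$$

In particular, no uniformly valid 95% confidence interval has length $O_p(n^{-1/2})$ uniformly over $\mathcal F$. This covers intervals based on a sandwich formula or on empirical likelihood.

**Theorem 3** *Suppose that (a)–(d) hold and $\kappa_1+(1-\tau)^2\kappa_2>\tau^2$.*

*(A) (**Factor designs**) For every $\alpha_1<\alpha$ there is an estimator, depending on $\tau$ and $M$, such that $\widetilde\beta_1-\beta_1=o_p(n^{-\alpha_1})$ uniformly over $\mathcal F$.*

*(B) (**General designs**) For some $\alpha_1>0$, such an estimator exists with $\mathcal P$ in place of $\mathcal F$.*

Thus, above the threshold and for $\kappa_2\le1$, the minimax rate in probability over $\mathcal F$ is $n^{-\alpha+o(1)}$. With known error covariance,
$$\alpha=\frac2\pi\arctan\{(\tau^2/\kappa_1)^{1/4}\}.$$

These results can be understood through the path $\beta(z)=(\Sigma_w-z\Sigma_{uu})^{-1}\operatorname{cov}(W,Y)$, which also underlies the SIMEX method of Cook and Stefanski (1994). The target is $\beta(1)$. For factor designs, the path can be estimated at the root-$n$ rate on one side of a circle or line in the complex plane, away from its real singularities. Above the threshold, $z=1$ lies on the other side and must be reached by analytic continuation.

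That circle is related to the phase transition for spiked covariance and $F$ matrices (Baik, Ben Arous, and Péché, 2005; Johnstone and Onatski, 2020). The role of harmonic measure in analytic continuation is classical; see Trefethen (2020). Our lower bound follows the moment-matching principle of Lepski, Nemirovski, and Spokoiny (1999). Its main device is a prior that hides $O(\log n)$ factors in both $\Sigma_w$ and $\Sigma_{uu}$, and whose posterior is a truncated normal law.

## 4 Numerical illustration

Table 1 evaluates the threshold and formula (4) at $\tau=1/2$. With duplicates, $\tau$ refers to the mean of the two measurements.

Table 1: Critical dimension and minimax exponent over $\mathcal F$

| Error covariance | Critical $d/n$ | $d/n=0.4$ | $d/n=0.6$ | $d/n=0.8$ |
|---|---|---|---|---|
| Known ($m=\infty$) | 0.25 | 0.46 | 0.43 | 0.41 |
| Duplicates ($m=n$) | 0.20 | 0.44 | 0.39 | 0.36 |

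The threshold also gives a design rule. When $d/n<\tau^2$, the critical number of error measurements is asymptotically
$$m=\frac{(1-\tau)^2d}{\tau^2-d/n}.$$
For $\tau=0.8$, this is $d/10$ when $d/n=0.24$, so a highly singular $\widehat\Sigma_{uu}$ can suffice. It rises to $d$ when $d/n=0.6$. When $d/n>0.64$, no value of $m$ suffices.

## 5 Discussion

Without sparsity, the root-$n$ conclusion of Liang and Li can be extended in Gaussian models up to the threshold, and no further. The lower bound holds in any model containing our Gaussian one, whereas the upper bounds use normality. The least favorable coefficients are dense, so there is no conflict with results that assume sparsity.

We have not settled the case of equality at the threshold, nor derived a limiting distribution for $\widehat\beta_j$. The exact exponent also remains open over the full class $\mathcal P$, and over $\mathcal F$ when $\kappa_2>1$. In those cases our bounds place it strictly between $0$ and $1/2$.

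## Appendix

Constants $c,C>0$ may change from line to line, and do not depend on $n$ or on the law in the class.

Let $T=\Sigma_w^{-1/2}\Sigma_{uu}\Sigma_w^{-1/2}$. After whitening, $\widehat\Sigma_w$ and $\widehat\Sigma_{uu}$ become
$$S_1=G_1^{\mathrm T}G_1/n,\qquad S_2=T^{1/2}G_2^{\mathrm T}G_2T^{1/2}/m,$$
where $G_1,G_2$ are independent standard normal matrices. A matrix based on an infinite sample is read as its expectation. Also $\mathbf Y=G_1\theta+s\mathbf e$, where $\mathbf e$ is an independent standard normal vector and $|\theta|^2+s^2\le M$.

Put $R=(S_1-\xi S_2)^{-1}$, and let $v_j$ be the $j$th column of $\Sigma_w^{-1/2}$. Then $|v_j|^2\le M$ and
$$\beta_j(z)=v_j^{\mathrm T}(I-zT)^{-1}\theta,\qquad \widehat\beta_j(\xi)=v_j^{\mathrm T}RS_1\theta+s\,v_j^{\mathrm T}RG_1^{\mathrm T}\mathbf e/n. \tag{A.1}$$
Define
$$D_0(z)=\operatorname{tr}\{zT(I-zT)^{-1}\},\quad \psi_1=1-\frac{d+D_0}n,\quad \psi_2=1+\frac{D_0}m,\quad \Xi(z)=\frac{z\psi_1(z)}{\psi_2(z)}.$$
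Define $\widehat\psi_1(\xi)$ and $\widehat\psi_2(\xi)$ in the same way, with $D(\xi)$ in place of $D_0(z)$. Call a pair $(\xi,z)$ *matched* if $z\widehat\psi_1(\xi)=\xi\widehat\psi_2(\xi)$. Equation (3) says that $(\widehat\xi,1)$ is matched.

We need one change of variable. Put $\kappa=\kappa_1+\kappa_2$ and
$$w(\phi)=\frac{h+\kappa_1\phi}{h-\kappa_2\phi},\qquad a(\phi)=\frac{(\kappa_2-h\phi)(h-\kappa_2\phi)}{(h+\kappa_1\phi)(\kappa_1+h\phi)},\qquad t_\pm=\Big(\frac{h\pm\kappa_2}{h\mp\kappa_1}\Big)^2=\frac{(1\pm h)^2}{(1-\kappa_1)^2}.$$
Here $w(-\rho)=1-\tau$ and $h^2-\kappa_i^2=\kappa(1-\kappa_i)$ for $i=1,2$. Moreover,
$$t+a(\phi)=\frac{q_t(\phi)}{(h+\kappa_1\phi)(\kappa_1+h\phi)}, \tag{A.2}$$
where
$$q_t(\phi)=h(\kappa_2+t\kappa_1)(1+\phi^2)+\{t(h^2+\kappa_1^2)-h^2-\kappa_2^2\}\phi .$$
For $t\in[t_-,t_+]$ we have $q_t(\pm1)\ge0$, so both roots of $q_t$ lie on the unit circle.

**Lemma 1** Let $n,m\to\infty$, with either allowed to be infinite, and let $T\succeq0$ and $\xi\ge0$ be bounded. Suppose that some $z>0$ satisfies $z\|T\|<1$ and $\psi_1(z)-\xi\psi_2(z)/z\ge c$. Then $P(S_1-\xi S_2\succeq c^2I/16)\to1$.

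*Proof.* We use the inequality of Gordon (1985). Suppose that two centered Gaussian arrays $A_{ij},B_{ij}$ have equal increment variances within rows, and that those of $A$ are no larger across rows. Then $E\min_i\max_jA_{ij}\ge E\min_i\max_jB_{ij}$.

Index rows by pairs of unit vectors $(v,u_2)$ and columns by unit vectors $u_1$. With independent standard normal vectors $f_1,f_2,g_1,g_2$, take
$$A=n^{-1/2}u_1^{\mathrm T}G_1v+(\xi/m)^{1/2}u_2^{\mathrm T}G_2T^{1/2}v,$$
$$B=n^{-1/2}(f_1^{\mathrm T}u_1+g_1^{\mathrm T}v)+(\xi/m)^{1/2}(|T^{1/2}v|f_2^{\mathrm T}u_2+g_2^{\mathrm T}T^{1/2}v).$$
The hypotheses hold because, for unit $u,u'$ and arbitrary $y,y'$,
$$\big||y|u-|y'|u'\big|^2+|y-y'|^2-\|uy^{\mathrm T}-u'y'^{\mathrm T}\|_F^2=(|y|-|y'|)^2+2(1-u^{\mathrm T}u')(|y||y'|-y^{\mathrm T}y')\ge0.$$
Hence $N=\min_{|v|=1}(|S_1^{1/2}v|-\sqrt\xi\,|S_2^{1/2}v|)$ satisfies
$$EN\ge1-o(1)-E\max_{|v|=1}(\sqrt\xi\,|T^{1/2}v|+g^{\mathrm T}v),\qquad g\sim N(0,I/n+\xi T/m).$$
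By Cauchy–Schwarz, the maximum is at most $\{\xi/z+g^{\mathrm T}(I-zT)^{-1}g\}^{1/2}$. The expression in braces has mean $1-\psi_1+\xi\psi_2/z\le1-c$, so $EN\ge c/2-o(1)$. Infinite sample sizes follow by taking limits. Gaussian concentration now gives $P(N\ge c/4)\to1$, which implies the claim. ∎

We record a special case. Suppose that all but $o(d)$ eigenvalues of $T$ equal one. At $z=w(-1)$, provided $z\|T\|\le1-c$, we have $\psi_1\to h(h-\kappa_1)/\kappa$ and $\psi_2\to h(h+\kappa_2)/\kappa$. Thus $\Xi(z)\to1/t_+$, and for each fixed $\xi\in[0,1/t_+)$,
$$w(-1)\|T\|\le1-c\quad\Longrightarrow\quad P(S_1-\xi S_2\succeq c'I)\to1\ \text{ for some }c'>0. \tag{A.3}$$
This calculation also holds when $\kappa_1=0<\kappa_2$.

**Lemma 2** Assume (a)–(d). Suppose that $c\le\xi_1\le C$ and $P(S_1-\xi_1S_2\succeq cI)\to1$. Let $\mathcal K,\mathcal Z\subset\mathbb C$ be uniformly bounded sets, at distance at least $c$ from $[\xi_1,\infty)$ and $[(1-\tau)^{-1},\infty)$, respectively. There is an event $\mathcal E$, not depending on $j$, with $P(\mathcal E)\to1$, such that
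$$1_{\mathcal E}\,n^{1/2}\sup|\widehat\beta_j(\xi)-\beta_j(z)|\qquad\text{and}\qquad1_{\mathcal E}\,n^{-1/2}\sup|D(\xi)-D_0(z)|$$
have bounded sub-Gaussian norms. The suprema are over matched pairs in $\mathcal K\times\mathcal Z$, and are zero if there are none.

*Proof.* Note that $m\ge cn$. By multiplying three ramp functions, choose a $Cn^{-1/2}$-Lipschitz function $\chi(G_1,G_2)\in[0,1]$ such that $\mathcal E=\{\chi=1\}$ has probability tending to one, and such that on its support
$$\|G_1\|\le C\sqrt n,\qquad\|G_2\|\le C\sqrt m,\qquad S_1-\xi_1S_2\succeq cI.$$
There $S_1\succeq cI$ and $0\le t_i\le1/\xi_1$. It follows that $\|R\|\le C$ for $\xi$ in a fixed-width neighborhood of $\mathcal K$.

For bounded deterministic complex vectors $u,v$, put
$$E_1(u,v)=u^{\mathrm T}S_1Rv-\widehat\psi_1u^{\mathrm T}Rv,\qquad E_2(u,v)=u^{\mathrm T}S_2Rv-\widehat\psi_2u^{\mathrm T}TRv.$$
If $g_i$ is a row of $G_1$, the derivative of $R$ with respect to $g_i$ in direction $u$ is $-R(ug_i^{\mathrm T}+g_iu^{\mathrm T})R/n$. Gaussian integration by parts in $n^{-1}\sum_i(u^{\mathrm T}g_i)\chi g_i^{\mathrm T}Rv$ gives
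$$E(\chi u^{\mathrm T}S_1Rv)=E\,\chi\big[\{1-\operatorname{tr}(RS_1)/n\}u^{\mathrm T}Rv-u^{\mathrm T}RS_1Rv/n\big]+O(1/n).$$
The remainder comes from differentiating $\chi$. Since $\operatorname{tr}(RS_1)=d+D$, we get $E(\chi E_1)=O(1/n)$. For the second sample the direction is $Tu$, and $-1/n$ is replaced by $\xi/m$. Since $\xi\operatorname{tr}(RS_2)=D$, we get $E(\chi E_2)=O(1/n)$. If $m=\infty$, then $E_2=0$.

Both $\chi E_1$ and $\chi E_2$ are $Cn^{-1/2}$-Lipschitz, so their sub-Gaussian norms are $O(n^{-1/2})$. The same bound holds for $\chi$ times the last term of (A.1), which is conditionally normal.

Put $b=(I-zT)^{-1}\theta$. For a matched pair, expanding $b^{\mathrm T}v=b^{\mathrm T}(S_1-\xi S_2)Rv$ gives
$$v^{\mathrm T}RS_1\theta-v^{\mathrm T}b=E_1(\theta,v)-E_1(b,v)+\xi E_2(b,v). \tag{A.4}$$
The right side and the last term of (A.1) are analytic in $(\xi,z)$ near $\mathcal K\times\mathcal Z$. By the mean value property, their suprema are bounded by constant multiples of the integrals of their moduli over a neighborhood. The triangle inequality for the sub-Gaussian norm proves the first claim. For the second, sum (A.4) with $\theta=v$ running over the coordinate vectors. ∎

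**Lemma 3** Let $\rho_n\to\rho\in(0,1)$, and let $\delta>0$ be small. Consider two cases:

- (I) $\vartheta=1-\delta$, $\mathcal I=[\delta,1-2\delta]$ and $\omega=(4/\pi)\arctan\sqrt{(\rho+\delta)/(1-3\delta)}$;
- (II) $\vartheta=(1+\rho)/2$, $\mathcal I=[\delta,2\delta]$ and a suitable $\omega=\omega(\rho,\delta)<1$.

In each case there is a real signed measure $\mu$, with $O(\log n)$ atoms in $\mathcal I$ and total variation at most one, such that
$$\Big|\int F\,d\mu\Big|\le Cn^{-1/2}\max_{|\phi|\le\vartheta}|F(\phi)|,\qquad\Big|\int\frac{d\mu(\phi)}{\phi+\rho_n}\Big|\ge n^{-\omega/2-o(1)} \tag{A.5}$$
for every $F$ analytic on $\{|\phi|\le\vartheta\}$.

*Proof.* (I) On the disk $|\phi-\delta|<1-3\delta$, slit along $\mathcal I$, define
$$f(\phi)=\exp\Big\{-\frac{2\log n}\pi\arctan\sqrt{\frac{\delta-\phi}{1-3\delta}}\Big\}.$$
The square root maps this domain onto the right half of the unit disk. There the real part of $\arctan$ is $0$ on the diameter and $\pi/4$ on the arc. So $f$ is bounded by one, has modulus $n^{-1/2}$ on the circle, and has conjugate values of modulus one on the two sides of the slit.

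Let $d\mu_0=\pi^{-1}\operatorname{Im}f(\phi+i0)\,d\phi$ on $\mathcal I$. Cauchy's theorem applied to $fF$ gives the first bound for $\mu_0$. The residue theorem gives $\int(\phi+\rho_n)^{-1}d\mu_0=f(-\rho_n)+O(n^{-1/2})$, and hence the second.

By Carathéodory's theorem, some signed measure $\mu$ with at most $K+3$ atoms in $\mathcal I$ and total variation at most one has the same integrals of $1,\phi,\dots,\phi^K$ and $(\phi+\rho_n)^{-1}$. The Taylor remainder of $F$ on $\mathcal I$ is at most $C\{(1-2\delta)/(1-\delta)\}^K\max|F|$. Take $K$ to be a large multiple of $\log n$.

(II) Put mass $(-1)^{K-j}2^{-K}\binom Kj$ at $\phi_j=\delta(1+j/K)$ for $0\le j\le K$. Then $\int F\,d\mu$ is $b_K=K!\{\delta/(2K)\}^K$ times the divided difference of $F$ at these points. Cauchy's formula bounds it by $Ce_K\max|F|$, where $e_K=b_K(\vartheta-2\delta)^{-K}$.

For small $\delta$, we have $c\le e_{K+1}/e_K\le1/2$. So we can choose $K\asymp\log n$ with $e_K\asymp n^{-1/2}$. The second integral in (A.5) then has modulus
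$$b_K\prod_j(\rho_n+\phi_j)^{-1}\ge c\,e_K\{(\vartheta-2\delta)/(\rho+3\delta)\}^K,$$
which exceeds $n^{-1/2}$ by a positive power of $n$. ∎

### A.1 Proof of Theorem 1

Let $y_1,\dots,y_d$ be the eigenvalues of $zT(I-zT)^{-1}$. Since $zD_0'=\sum y_l(1+y_l)$, differentiation gives
$$\psi_2^2\,\Xi'(z)=1-\frac1n\sum(1+y_l)^2-\frac1m\sum y_l^2+\frac{d\sum y_l^2-(\sum y_l)^2}{nm}.$$
The last term is nonnegative. For $0\le z\le1$ we have $0\le y_l\le(1-\tau)/\tau$, so the right side is at least
$$1-\{d/n+(1-\tau)^2d/m\}/\tau^2\ge c.$$
By continuity of these bounds, there is a fixed $\eta>0$ such that $(1+3\eta)(1-\tau)<1$ and $c\le\Xi'\le C$ on $[0,1+3\eta]$.

Set $\xi_1=\Xi(1+2\eta)$ and $\xi_2=\Xi(1+\eta)$. Lemma 1 with $z=1+3\eta$ verifies the hypothesis of Lemma 2. Apply that lemma with $\mathcal K=[0,\xi_2]$ and $\mathcal Z=[0,1]$.

If $\mathcal E$ occurs and $\widehat\xi>\xi_2$, then $z'=\xi_2\widehat\psi_2(\xi_2)/\widehat\psi_1(\xi_2)$ lies in $(0,1)$, and $(\xi_2,z')$ is matched. Lemma 2 then gives
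$$\Xi(1+\eta)=\xi_2=\Xi(z')+O_p(n^{-1/2})\le\Xi(1)+O_p(n^{-1/2}).$$
Since $\Xi(1+\eta)-\Xi(1)\ge c\eta$, this event has probability tending to zero.

On $\mathcal E\cap\{\widehat\xi\le\xi_2\}$, Lemma 2 applies to the matched pair $(\widehat\xi,1)$, proving (A). This event does not depend on $j$. A union bound therefore gives $\max_j|\widehat\beta_j-\beta_j|\le\lambda_n$ with probability tending to one, which proves (B). ∎

### A.2 Proof of Theorem 2

Additional error measurements can only help, and $\alpha$ is continuous in $\kappa_2$. The case $\kappa_2=1$ therefore follows from the case $\kappa_2<1$. We use case (I) of Lemma 3 when $\kappa_2<1$, and case (II) when $\kappa_2>1$.

In this proof, the first covariate $V$ is measured exactly, and $X,W,\Sigma_w,\Sigma_{uu}$ refer to the other $p=d-1$ covariates. We compute $h,\rho,w,a,t_\pm$ from the finite-sample ratios $\kappa_1=p/n$ and $\kappa_2=p/m$. Put $r=n/m$.

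*Step 1. Two priors.* Let $\mu$ from Lemma 3 have masses $\mu_j$ at points $\phi_j$, for $j\le k=O(\log n)$. Write $a_j=a(\phi_j)$, $w_j=w(\phi_j)$ and
$$g_j=\frac{\kappa_1(\kappa_1+h\phi_j)}{h(h-\kappa_2\phi_j)}.$$
Direct calculation gives
$$1+a_jg_j=\frac\kappa{h(h+\kappa_1\phi_j)},\qquad1+rg_j=w_j(1+a_jg_j), \tag{A.6}$$
$$\frac{a_jg_j}{1+a_jg_j}=\frac{\kappa_1(\kappa_2-h\phi_j)}\kappa,\qquad\frac{g_j}{1+rg_j}=\frac{\kappa_1(\kappa_1+h\phi_j)}\kappa. \tag{A.7}$$
The numbers $g_j$, $1+a_jg_j$, $w_j-1$ and $r-a_j$ all lie in $[c,C]$.

Let $A=\operatorname{diag}(a_j)$, $\Gamma_0=\operatorname{diag}(g_j)$ and $\zeta=n^{-1/2}\log^2n$. For $L\in\mathbb R^{p\times k}$ write $\Gamma=L^{\mathrm T}L$, and define
$$\mathcal L_i=\{L:\|\Gamma-\Gamma_0\|_F\le i\zeta\},\qquad i=1,2.$$
Give $L$ the density proportional to
$$1_{\mathcal L_2}(L)\,\det(I+A\Gamma)^{-n/2}\det(I+r\Gamma)^{-m/2}. \tag{A.8}$$
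If $m=\infty$, the last factor means $\exp(-n\operatorname{tr}\Gamma/2)$.

Put $c_j=(\log n)^{-3}\mu_j(1+a_jg_j)/g_j$. Let $B_\pm$ be the $k\times2$ matrix with rows $|c_j|^{1/2}(1,\pm\operatorname{sgn}c_j)$, so that $\|B_\pm\|_F^2=O(\log^{-3}n)$. Given $L$ and $B=B_\pm$, define the observable law by
$$\Sigma_w=(I+LAL^{\mathrm T})^{-1},\qquad\Sigma_{uu}=(1-\tau)(I+rLL^{\mathrm T})^{-1},$$
$$(V,Y)^{\mathrm T}\mid W\sim N(B^{\mathrm T}L^{\mathrm T}W,\ I_2).$$
The two signs give two priors. When $m=\infty$, the matrix $\Sigma_{uu}=(1-\tau)I$ is fixed, so revealing it gives no information.

By (A.6), the eigenvalues of $\Sigma_w$ lie in $[c,C]$. For large $n$ we have $A+BB^{\mathrm T}\preceq rI$, and so
$$\Sigma_{uu}\preceq(1-\tau)\{I+L(A+BB^{\mathrm T})L^{\mathrm T}\}^{-1}=(1-\tau)\operatorname{cov}(W\mid V,Y).$$
Hence $\operatorname{diag}(\Sigma_{uu},0,0)\preceq(1-\tau)\operatorname{cov}(W,V,Y)$. Subtracting the error covariance therefore leaves a valid normal law for $(X,V,Y)$. This defines a model (2) satisfying (a) and (b). The rank in the definition of $\mathcal F$ is at most $k+2$.

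*Step 2. The coefficient of $V$.* Taking a Schur complement gives
$$\begin{aligned}\operatorname{cov}\{(V,Y)\mid X\}&=I_2-B^{\mathrm T}L^{\mathrm T}(\Sigma_{uu}^{-1}-\Sigma_w^{-1})^{-1}LB\\&=I_2-(1-\tau)B^{\mathrm T}\{\tau\Gamma^{-1}+rI-(1-\tau)A\}^{-1}B.\end{aligned} \tag{A.9}$$
The matrix in braces is bounded below by $cI$. Both (A.9) and $\operatorname{cov}\{(V,Y)\}$ tend to $I_2$, and $|\operatorname{cov}(W,V)|\to0$. Thus (c) holds after multiplying $X$ and $U$ by a fixed constant. That rescaling affects neither $\beta_1$ nor the testing problem, and we suppress it.

Replacing $\Gamma$ by $\Gamma_0$ changes (A.9) by $O(\zeta\log^{-3}n)=o(n^{-1/2})$. By (A.6), the off-diagonal entry then equals
$$\mp\frac{1-\tau}{\log^3n}\int\frac{d\mu(\phi)}{w(\phi)-1+\tau}=\mp\frac{1-\tau}{(\kappa-\tau\kappa_2)\log^3n}\int\Big(\frac{h+\kappa_2\rho}{\phi+\rho}-\kappa_2\Big)d\mu(\phi).$$
Now $\beta_1=\operatorname{cov}(V,Y\mid X)/\operatorname{var}(V\mid X)$. By (A.5), there is a nonrandom $\gamma_n\to0$ such that, uniformly on $\mathcal L_2$,
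$$\beta_1=\mp\gamma_n+o(n^{-1/2}),\qquad|\gamma_n|\ge n^{-\omega/2-o(1)}. \tag{A.10}$$

*Step 3. The prior concentrates on $\mathcal L_1$.* Passing from $L$ to $\Gamma$ contributes the Jacobian factor $(\det\Gamma)^{(p-k-1)/2}$. On its support, the log density of $\Gamma$ is therefore a constant plus $n\Lambda(\Gamma)/2+O(k^{3/2}\zeta)$, where
$$\Lambda(\Gamma)=\kappa_1\log\det\Gamma-\log\det(I+A\Gamma)-r^{-1}\log\det(I+r\Gamma).$$
For $r=0$ the last term is $-\operatorname{tr}\Gamma$.

The two expressions in (A.7) sum to $\kappa_1$, so the gradient of $\Lambda$ vanishes at $\Gamma_0$. By (A.7) again, its second derivative there in a symmetric direction $H$ is
$$-\sum_{i,j}\Big\{\frac{\kappa_1}{g_ig_j}-\frac{a_ia_j}{(1+a_ig_i)(1+a_jg_j)}-\frac r{(1+rg_i)(1+rg_j)}\Big\}H_{ij}^2=-\frac{\kappa_1h^2}\kappa\sum_{i,j}\frac{1-\phi_i\phi_j}{g_ig_j}H_{ij}^2.$$
This lies between $-C\|H\|_F^2$ and $-c\|H\|_F^2$. Over the support it changes by only $O(\zeta)\|H\|_F^2$.

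Compare the shell $\zeta<\|\Gamma-\Gamma_0\|_F\le2\zeta$ with the ball of radius $n^{-1/2}$ about $\Gamma_0$. Their volume ratio is at most $(2\log^2n)^{k^2}$, so
$$P(L\notin\mathcal L_1)\le C(2\log^2n)^{k^2}\exp(-c\log^4n)\to0. \tag{A.11}$$

*Step 4. The sample eigenvalues.* Write $S_w=\widehat\Sigma_w$ and $S_u=\widehat\Sigma_{uu}/(1-\tau)$, and let $t_i$ now denote the eigenvalues of $S_w^{-1}S_u$. We claim that, with probability tending to one uniformly in $L\in\mathcal L_2$,
$$S_u+a_jS_w\succeq cI\ \text{ for all }j,\qquad\max_i\Big|\sum_j\frac{c_j}{t_i+a_j}\Big|\le\frac C{\sqrt n\log^3n}. \tag{A.12}$$

By (A.2) and (A.6),
$$\sum_j\frac{c_j}{t+a_j}=\frac1{\log^3n}\int F_t\,d\mu,\qquad F_t(\phi)=\frac{\kappa(h-\kappa_2\phi)}{\kappa_1q_t(\phi)}.$$
There is $\eta>0$, depending on $\vartheta$, such that $|q_t(\phi)|\ge c$ whenever $|\phi|\le\vartheta$ and $t$ is within $\eta$ of $[t_-,t_+]$. For these $t$, the function $F_t$ is analytic and bounded on that disk, and $t+a_j\ge c$. In case (II), both conclusions also hold at $t=0$, because $F_0=\kappa/\{\kappa_1(\kappa_2-h\phi)\}$, $h<\kappa_2$, and $\delta$ is small.

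Also $S_w\succeq cI$ with probability tending to one. In view of (A.5), it remains to show that every $t_i$ is one of the values of $t$ just described. By (A.6), the corresponding population eigenvalues equal one, except for $k$ values $1/w_j+o(1)$, which are smaller. So (A.3) gives $\max t_i\le t_++o_p(1)$.

In case (I), interchange the two samples. The hypothesis of (A.3) becomes $\max_jw_j/w(1)\le1-c$, which holds because $\phi_j\le1-2\delta$. Hence $\min t_i\ge t_--o_p(1)$.

In case (II), we use the following known fact. If $T=I$ and $\kappa_2>1$, the smallest nonzero eigenvalue of $S_1^{-1}S_2$ converges in probability to $t_-$ (Wachter, 1980; Bai and Silverstein, 1999). In our setting the nonzero $t_i^{1/2}$ are the $m$ singular values of $m^{-1/2}G_2T^{1/2}S_1^{-1/2}$, with $\|T-I\|=O(\delta)$. By Weyl's inequality they differ by $O(\delta)$ from their values at $T=I$, with probability tending to one. In this case $\vartheta$ and $\eta$ do not depend on $\delta$, so a small enough $\delta$ proves (A.12).

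*Step 5. The two mixtures merge.* The matrix $\mathbf W$ and the error sample have the same joint law under both priors. Condition on them, and suppose that (A.12) holds.

The determinants in (A.8) cancel those in the likelihood. The posterior of $L$ is therefore a normal law $Q$ conditioned on $\mathcal L_2$. Under $Q$, the columns of $L$ are independent with laws
$$N\{0,\ n^{-1}(S_u+a_jS_w)^{-1}\}.$$

We next show that the conditioning is negligible. By (A.11) and Markov's inequality, $Q(\mathcal L_1)\ge Q(\mathcal L_2)/2$ with probability tending to one. The set $\mathcal L_2$ contains the Frobenius $c\zeta$-neighborhood of $\mathcal L_1$, and $Q$ has covariance at most $CI/n$.

Let $\Phi$ be the standard normal distribution function, and write $Q(\mathcal L_1)=\Phi(y)$. The Gaussian isoperimetric inequality (Borell, 1975) says that enlarging a set by a distance $x$ raises its standard normal measure from $\Phi(y)$ to at least $\Phi(y+x)$. Thus
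$$2\Phi(y)\ge Q(\mathcal L_2)\ge\Phi(y+c\log^2n).$$
By log-concavity, $\Phi(y+x)/\Phi(y)$ decreases in $y$, and at $y=-1$ it exceeds two for large $x$. Hence $y>-1$, and $Q(\mathcal L_2)\ge\Phi(c\log^2n-1)\to1$.

At a cost of $o(1)$ in total variation, we may therefore draw $L$ from $Q$. The $2n$ observations $(\mathbf V,\mathbf Y)$ are then centered normal, with covariance $C_\pm\succeq I$. The matrices $C_\pm$ have the same diagonal blocks, and their off-diagonal blocks are $\pm K$, where
$$K=n^{-1}\sum_jc_j\mathbf W(S_u+a_jS_w)^{-1}\mathbf W^{\mathrm T}.$$
The eigenvalues of $K$ are zeros and the sums in (A.12), so $\|K\|_F=O(\log^{-3}n)$. The symmetrized Kullback–Leibler divergence of the two normal laws is
$$\tfrac12\operatorname{tr}\{(C_+-C_-)C_-^{-1}(C_+-C_-)C_+^{-1}\}\le\tfrac12\|C_+-C_-\|_F^2\to0.$$
The total variation distance between the two mixtures of the complete data thus tends to zero.

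*Step 6. An exactly zero coefficient.* Replace $Y$ by $Y+\gamma_nV$ under both priors. This preserves the total variation distance. By (A.10), now $\beta_1=o(n^{-1/2})$ under the first prior and $\beta_1=2\gamma_n+o(n^{-1/2})$ under the second.

In each law of the first prior, further replace $Y$ by $Y-\beta_1V$. Since $\operatorname{var}(Y\mid V,W)=1$, the Kullback–Leibler cost is $n\beta_1^2E(V^2)/2=o(1)$, uniformly in $L$.

For large $n$ all the resulting laws belong to $\mathcal F$. One prior has $\beta_1=0$, the other has $|\beta_1|\ge n^{-\omega/2-o(1)}$, and their mixtures merge. Since $\omega<1$, (A) follows. In case (I), $\omega/2\to\alpha$ as $\delta\to0$, which gives (B). ∎

### A.3 Proof of Theorem 3

By (A.1), $\beta_1(z)=\int(1-zt)^{-1}d\lambda(t)$ for a signed measure $\lambda$ on $[0,1-\tau]$ of total variation at most $M$. Given sets $\mathcal K,\mathcal Z$ as in Lemma 2, choose a function $\widetilde\beta_1(\cdot)$ of this form that minimizes
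$$\sup|\widetilde\beta_1(z)-\widehat\beta_1(\xi)|$$
to within $1/n$, the supremum being over matched pairs. Searching a countable dense family makes the choice measurable. The estimator is $\widetilde\beta_1(1)$.

Suppose that, with probability tending to one, every $z\in\mathcal Z$ is matched to some $\xi\in\mathcal K$. Lemma 2 and the triangle inequality then give
$$\sup_{z\in\mathcal Z}|\widetilde\beta_1(z)-\beta_1(z)|=O_p(n^{-1/2}). \tag{A.13}$$

(A) Consider any sequence of laws in $\mathcal F$, and put $z(\phi)=w(\phi)/(1-\tau)$. All but $o(d)$ eigenvalues of $T$ equal $1-\tau$. So, away from singularities,
$$D_0\{z(\phi)\}/d\to\frac{w(\phi)}{1-w(\phi)},\qquad\psi_1\to\frac{h(\kappa_1+h\phi)}{\kappa\phi},\qquad\Xi\{z(\phi)\}\to\xi(\phi):=-\frac1{(1-\tau)a(\phi)}.$$
Put $\xi_+=1/\{(1-\tau)t_+\}$. By (A.3), applied to $T/(1-\tau)$, any fixed $\xi_1\in(\xi_+/2,\xi_+)$ is allowed in Lemma 2.

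Consider the connected open set
$$\mathcal O=\{\phi\notin\mathbb R:|\phi|>1\}\cup(-h/\kappa_1,-1).$$
The function $\xi(\phi)$ is a real Möbius transformation of $\phi+1/\phi$. It is nonreal at the nonreal points of $\mathcal O$, and increases from $0$ to $\xi_+$ on the real part of $\mathcal O$. The image of any compact subset of $\mathcal O$ is therefore an allowed set $\mathcal K$, once $\xi_1$ is close enough to $\xi_+$.

Fix a small $\delta>0$, and let $\mathcal A\subset\mathcal O$ be the arc $|\phi|=1+\delta$, $\delta\le\arg\phi\le2\pi-\delta$. Take a connected open set $\mathcal O'$, with compact closure in $\mathcal O$, containing $\mathcal A$ and a real interval close to $-h/\kappa_1$. Let $\mathcal K=\xi(\overline{\mathcal O'})$ and $\mathcal Z=z(\mathcal A)$. The latter is allowed, since $z(\phi)\in[(1-\tau)^{-1},\infty]$ requires $\phi\ge0$.

Write $\widehat z(\phi)$ for $\xi\widehat\psi_2/\widehat\psi_1$ evaluated at $\xi(\phi)$. On the chosen real interval, $\xi(\phi)$ is small and positive, and on $\mathcal E$ so is $\widehat z(\phi)$. Lemma 2, applied with $[0,1]$ in place of $\mathcal Z$, gives $\Xi\{\widehat z(\phi)\}=\xi(\phi)+o_p(1)$. Since $\Xi'\ge c$ near zero, it follows that on this interval
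$$\widehat z(\phi)\to z(\phi),\qquad D\{\xi(\phi)\}/d\to w(\phi)/\{1-w(\phi)\}$$
in probability.

On $\mathcal E$, the functions $D\{\xi(\phi)\}/d$ are analytic and uniformly bounded on $\mathcal O'$. Vitali's theorem, applied along almost surely convergent subsequences, extends their convergence to compact subsets of $\mathcal O'$. The limit of $\psi_1$ has no zero there, so $\widehat z\to z$ locally uniformly in probability. As $z(\cdot)$ is one-to-one, Rouché's theorem shows that all points of $\mathcal Z$ are matched with probability tending to one. This proves (A.13).

Now consider the sector $0<|\phi|<1+\delta$, $\delta<\arg\phi<2\pi-\delta$. On it, for $0\le t\le1$,
$$|1-tw(\phi)|=\frac{|h(1-t)-(\kappa_2+t\kappa_1)\phi|}{|h-\kappa_2\phi|}\ge c|\phi|.$$
Thus $f(\phi)=\phi\,[\widetilde\beta_1\{z(\phi)\}-\beta_1\{z(\phi)\}]$ is analytic and bounded by $C$ on the sector, and it is $O_p(n^{-1/2})$ on $\mathcal A$.

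The two-constants theorem gives $|f(-\rho)|\le C^{1-\omega}(\max_{\mathcal A}|f|)^{\omega}$, where $\omega$ is the harmonic measure of $\mathcal A$ at $-\rho$. Mapping the sector onto a half disk yields
$$\omega=\frac4\pi\arctan\big[\{\rho/(1+\delta)\}^{\pi/(2\pi-2\delta)}\big].$$
Since $z(-\rho)=1$, the estimation error is $O_p(n^{-\omega/2})$. As $\omega/2\to\alpha$ when $\delta\to0$, (A) follows.

(B) Lemma 1, with a small $z$, supplies a fixed $\xi_1>0$ that is valid throughout $\mathcal P$. Let $\mathcal K$ be a small disk about zero. On $\mathcal E$,
$$\xi\widehat\psi_2(\xi)/\widehat\psi_1(\xi)=\xi/(1-d/n)+O(|\xi|^2),\qquad\xi\in\mathcal K.$$
By Rouché's theorem, every point of a sufficiently small circle $\mathcal Z=\{|z|=z_0\}$ is matched, so (A.13) holds. The difference $\widetilde\beta_1(z)-\beta_1(z)$ is analytic and bounded on $|z|\le(1-\tau/2)^{-1}$. Hadamard's three circles theorem then bounds its value at $z=1$ by $O_p(n^{-c})$ for some $c>0$. ∎

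## References

Bai, Z. D. and Silverstein, J. W. (1999), "Exact Separation of Eigenvalues of Large Dimensional Sample Covariance Matrices," *The Annals of Probability*, 27, 1536–1555.

Baik, J., Ben Arous, G., and Péché, S. (2005), "Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices," *The Annals of Probability*, 33, 1643–1697.

Bellec, P. C. and Zhang, C.-H. (2022), "De-biasing the Lasso with Degrees-of-freedom Adjustment," *Bernoulli*, 28, 713–743.

Belloni, A., Rosenbaum, M., and Tsybakov, A. B. (2017), "Linear and Conic Programming Estimators in High Dimensional Errors-in-variables Models," *Journal of the Royal Statistical Society, Series B*, 79, 939–956.

Borell, C. (1975), "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207–216.

Cook, J. R. and Stefanski, L. A. (1994), "Simulation-Extrapolation Estimation in Parametric Measurement Error Models," *Journal of the American Statistical Association*, 89, 1314–1328.

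Dang, H., Patil, P., and Rinaldo, A. (2026), "High-Dimensional Prediction with Covariate Measurement Error: Minimax Rates and Spectral Instance Optimality," arXiv:2612.42617.

Gordon, Y. (1985), "Some Inequalities for Gaussian Processes and Applications," *Israel Journal of Mathematics*, 50, 265–289.

Johnstone, I. M. and Onatski, A. (2020), "Testing in High-dimensional Spiked Models," *The Annals of Statistics*, 48, 1231–1254.

Kong, W. and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," *Advances in Neural Information Processing Systems*, 31.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Li, M., Li, R., and Ma, Y. (2021), "Inference in High Dimensional Linear Measurement Error Models," *Journal of Multivariate Analysis*, 184, 104759.

Liang, H. and Li, R., "Variable Selection and Empirical Likelihood based Inference for Measurement Error Data," manuscript.

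Loh, P.-L. and Wainwright, M. J. (2012), "High-dimensional Regression with Noisy and Missing Data: Provable Guarantees with Nonconvexity," *The Annals of Statistics*, 40, 1637–1664.

Lu, J. (2026), "Optimal Linear Functional Estimation for Proportionally High-Dimensional Linear Models," arXiv:2610.06875.

Ma, Y. and Li, R. (2010), "Variable Selection in Measurement Error Models," *Bernoulli*, 16, 274–300.

Rosenbaum, M. and Tsybakov, A. B. (2010), "Sparse Recovery under Matrix Uncertainty," *The Annals of Statistics*, 38, 2620–2651.

Silverstein, J. W. (1995), "Strong Convergence of the Empirical Distribution of Eigenvalues of Large Dimensional Random Matrices," *Journal of Multivariate Analysis*, 55, 331–339.

Trefethen, L. N. (2020), "Quantifying the Ill-conditioning of Analytic Continuation," *BIT Numerical Mathematics*, 60, 901–915.

Verzelen, N. and Gassiat, E. (2018), "Adaptive Estimation of High-dimensional Signal-to-noise Ratios," *Bernoulli*, 24, 3683–3710.

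Wachter, K. W. (1980), "The Limiting Empirical Measure of Multiple Discriminant Ratios," *The Annals of Statistics*, 8, 937–957.
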